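# Kernel Change-point Analysis without the Invariance Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Harchaoui, Bach and Moulines on kernel change-point analysis: when no change occurs, the studentized maximum kernel Fisher discriminant ratio converges in distribution to the supremum of a weighted series of squared Brownian bridges. Limits of this kind are usually derived from a functional central limit theorem. We instead smooth the maximum and replace the observations by Brownian increments one at a time, so that the probabilistic core of the theorem becomes a single Taylor expansion. The proof uses no central limit theorem, no tightness in a path space and no truncation of the spectrum, and it dispenses with the original assumption on the decay of the eigenvalues. The asymptotic false-alarm probability and the consistency in power follow in a few lines.

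## 1 Introduction

A test for a change in distribution can only be calibrated if one knows how its statistic behaves on a homogeneous sample. Harchaoui, Bach and Moulines [1] proposed to scan the sample with a regularized kernel Fisher discriminant ratio. Their main result, Proposition 1 of [1], identifies the limiting null distribution of this scan.

The proof is only outlined in [1]. It has four stages: perturbation of the covariance operator as in [2], Donsker's theorem along each eigenvector, a functional limit theorem for the resulting infinite quadratic form, and a continuous mapping argument. The two middle stages may be merged by quoting an invariance principle in Hilbert space [3], as is customary for functional data [4, 5, 6]. The work then lies in the quoted theorem, which requires convergence of finite-dimensional distributions, tightness in time, and uniform control of the tail of the eigenexpansion.

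We show here that none of these three ingredients is needed. The statistic is a maximum of fewer than $n$ terms, so it can be smoothed at a logarithmic cost, while Lindeberg's replacement method [7] gains a power of $n$. Chatterjee [8] used this observation for the maximum of a real random walk. It applies in the feature space because the derivatives of $z\mapsto(1+\|z\|^2)^{1/2}$ have bounds that do not depend on the dimension. The resulting limit also controls the empirical covariance operators at all candidate change-points at once, so no maximal inequality for the data is needed either.

Besides elementary facts on Hilbert-space operators and on convergence of real random variables, the proof takes one thing for granted: Brownian motion on $[0,1]$ has continuous paths and a square-integrable supremum.

Sections 2 and 3 recall the problem and the statistic. Section 4 proves the limit theorem, and Section 5 proves consistency in power. Section 6 compares the argument with earlier work.

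## 2 Change-point analysis

**Change-point problem** Let $X_1,\dots,X_n$ be independent random variables in a separable metric space $\mathcal X$. Under $\mathbf H_0$ they have a common law $\mathbb P$. Under $\mathbf H_A$ the first $k^\star$ have law $\mathbb P^{(\ell)}$ and the others have law $\mathbb P^{(r)}\ne\mathbb P^{(\ell)}$. These laws do not depend on $n$.

**Candidate change-points** The test compares $X_1,\dots,X_k$ with $X_{k+1},\dots,X_n$ for each integer $k$ in
$$K_n:=\{k:\ a_n<k<b_n\},\qquad 1<a_n<b_n<n,$$
and retains the largest discrepancy.

## 3 The kernel test statistic

In this section we recall the statistic of [1], in notation suited to the proof.

**Feature space** Let $\mathsf k$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and let $\Phi(x):=\mathsf k(x,\cdot)$. We use two assumptions from [1]:

- **(A1)** $\kappa:=\sup_x\mathsf k(x,x)<\infty$.
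- **(A2)** $\mathcal H$ is dense in $L^2(\nu)$ for every probability measure $\nu$ on $\mathcal X$.

Under $\mathbf H_0$, let $\mu$ and $\Sigma$ be the mean and covariance operator of $\Phi(X_1)$. Let $\lambda_p$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_p$. By (A1), $\sum_p\lambda_p\le\kappa$. The paper [1] also introduces **(B1)** $\sum_p\lambda_p^{1/2}<\infty$ and **(B2)** $\Sigma$ has infinite rank. Our propositions need neither.

**Regularization** For $\gamma>0$ and a nonnegative trace-class operator $A$, put
$$R(A):=(A+\gamma \mathrm I)^{-1},\qquad J(A):=AR(A)=\mathrm I-\gamma R(A),$$
$$d_1(A):=\operatorname{Tr}J(A),\qquad d_2(A):=\|J(A)\|_{\rm HS},$$
where HS stands for Hilbert–Schmidt. This is the normalization of [2]. The formula printed in [1] defines $d_2$ as the square of this quantity. All our results and proofs hold with either definition.

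**Kernel Fisher discriminant ratio** Let $\hat\mu_{i:j}$ and $\hat\Sigma_{i:j}$ be the empirical mean and covariance of $\Phi(X_i),\dots,\Phi(X_j)$, both with divisor $j-i+1$. Define
$$D_k:=\sqrt{\frac{k(n-k)}n}\,(\hat\mu_{1:k}-\hat\mu_{k+1:n}),\qquad \hat\Sigma_k^W:=\frac kn\hat\Sigma_{1:k}+\frac{n-k}n\hat\Sigma_{k+1:n}.$$
The discriminant ratio and the test statistic are
$$\mathsf{KFDR}_k:=\langle D_k,R(\hat\Sigma^W_k)D_k\rangle,\qquad T_{n;\gamma}:=\max_{k\in K_n}\frac{\mathsf{KFDR}_k-d_1(\hat\Sigma_k^W)}{\sqrt2\,d_2(\hat\Sigma_k^W)}.$$
A fraction with zero denominator is read as $+\infty$ if its numerator is positive, and as $0$ otherwise.

## 4 Limiting distribution under the null hypothesis

We assume $\mathbf H_0$ in this section. We also assume $\Sigma\neq0$, since otherwise the limit below is undefined.

We first explain the idea. Put $Y_i:=\Phi(X_i)-\mu$. Each $D_k$ is a linear combination of the $Y_i$ with small coefficients:
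$$D_k=\sum_{i=1}^nc_{ki}Y_i,\qquad c_{ki}:=\frac{\mathbf 1\{i\le k\}-t}{\sqrt{n\,t(1-t)}},\quad t=\frac kn. \tag{1}$$
If the $Y_i$ were rescaled Brownian increments, $D_k$ would be exactly a standardized Brownian bridge at time $k/n$. Replacing one observation by such an increment changes the expectation of the smoothed statistic by $O(\beta^2n^{-3/2})$, where $\beta$ is the smoothing parameter. We can therefore afford to replace all $n$ of them.

**Proposition 1** *Assume (A1) and $\mathbf H_0$. Let $\gamma>0$ be fixed, and let $a_n/n\to u$ and $b_n/n\to v$ with $0<u<v<1$. Then*
$$T_{n;\gamma}\xrightarrow{\ \mathcal D\ }\sup_{u<t<v}Q_\gamma(t),\qquad Q_\gamma(t):=\frac1{\sqrt2\,d_2(\Sigma)}\sum_p\frac{\lambda_p}{\lambda_p+\gamma}\left(\frac{\mathbf B_p^2(t)}{t(1-t)}-1\right),$$
*where the $\mathbf B_p$ are independent Brownian bridges.*

The following lemma carries out the replacement.

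**Lemma 2** *Let $\xi=(\xi_1,\dots,\xi_n)$ and $\eta=(\eta_1,\dots,\eta_n)$ be two i.i.d. samples in $\mathcal H$, with mean zero, the same covariance operator $\Gamma$, and $m:=\mathbb E\|\xi_1\|^3+\mathbb E\|\eta_1\|^3<\infty$. Suppose that $|c_{ki}|\le c$ for all $k\in K_n$ and all $i$. For $x\in\mathcal H^n$ put*
$$r_k(x):=\Big(1+\Big\|\sum_ic_{ki}x_i\Big\|^2\Big)^{1/2},\qquad N(x):=\max_{k\in K_n}r_k(x).$$
*If $f\in C^3(\mathbb R)$ and its first three derivatives are bounded by $1$ in absolute value, then for every $\beta\ge1$,*
$$|\mathbb Ef(N(\xi))-\mathbb Ef(N(\eta))|\le2\beta^{-1}\log n+5\beta^2nc^3m .$$

**Proof.** *Smoothing.* Let $P:=\sum_{k\in K_n}e^{\beta r_k}$, $g(y):=f(\beta^{-1}\log y)$ and $F:=g(P)$. Since $e^{\beta N}\le P\le ne^{\beta N}$,
$$|F-f(N)|\le\beta^{-1}\log n. \tag{2}$$

*Derivatives.* Freeze all arguments but the $i$th, set $x_i=sh$ with $h\in\mathcal H$, and differentiate in the real variable $s$. Write $\varepsilon:=c\|h\|$. Each $r=r_k$ satisfies $r^2=1+\|z+sy\|^2$, with $z$ fixed and $y=c_{ki}h$. Hence
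$$rr'=\langle z+sy,y\rangle,\qquad rr''=\|y\|^2-(r')^2,\qquad rr'''=-3r'r''.$$
As $r\ge\max(1,\|z+sy\|)$, we get in turn $|r'|\le\|y\|\le\varepsilon$, $|r''|\le\varepsilon^2$ and $|r'''|\le3\varepsilon^3$. The chain rule and $\beta\ge1$ then give
$$|P'|\le\beta\varepsilon P,\qquad|P''|\le2(\beta\varepsilon)^2P,\qquad|P'''|\le7(\beta\varepsilon)^3P,$$
as well as $|g^{(j)}(P)|\le j!/(\beta P^j)$ for $j=1,2,3$. The powers of $P$ cancel:
$$|F'''|=\big|g'''(P)(P')^3+3g''(P)P'P''+g'(P)P'''\big|\le(6+12+7)\,\beta^2c^3\|h\|^3. \tag{3}$$

*Replacement.* We may take $\xi$ and $\eta$ independent. Let $F_i(h):=F(\xi_1,\dots,\xi_{i-1},h,\eta_{i+1},\dots,\eta_n)$, so that
$$F(\xi)-F(\eta)=\sum_{i=1}^n\{F_i(\xi_i)-F_i(\eta_i)\}.$$
By (3) and Taylor's formula, $F_i(h)$ is within $5\beta^2c^3\|h\|^3$ of
$$F_i(0)+\langle\nabla F_i(0),h\rangle+\tfrac12\langle h,\nabla^2F_i(0)h\rangle .$$
Conditionally on the variables with index other than $i$, this polynomial has the same mean at $h=\xi_i$ and at $h=\eta_i$, namely $F_i(0)+\frac12\operatorname{Tr}(\nabla^2F_i(0)\Gamma)$. Summing over $i$ gives $|\mathbb EF(\xi)-\mathbb EF(\eta)|\le5\beta^2nc^3m$, and (2) completes the proof. ∎

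**Proof of Proposition 1.** *Step 1: known covariance.* Put $w_p:=\lambda_p/(\lambda_p+\gamma)$, so that $\sum_pw_p=d_1(\Sigma)<\infty$, and define
$$M_n:=\max_{k\in K_n}\langle D_k,R(\Sigma)D_k\rangle,\qquad V(t):=\sum_pw_p\frac{\mathbf B_p^2(t)}{t(1-t)},\qquad M:=\sup_{u<t<v}V(t).$$
We show that $M_n\to M$ in distribution.

Write $\mathbf B_p(t)=\mathbf W_p(t)-t\mathbf W_p(1)$ with independent Brownian motions $\mathbf W_p$, and take
$$\xi_i:=R(\Sigma)^{1/2}Y_i,\qquad\eta_i:=\sum_p\sqrt{nw_p}\,\Big\{\mathbf W_p\big(\tfrac in\big)-\mathbf W_p\big(\tfrac{i-1}n\big)\Big\}e_p .$$
Both samples are i.i.d. and centered, with covariance $\sum_pw_p\,e_p\otimes e_p$. The laws of $\xi_1$ and $\eta_1$ do not depend on $n$. Their third moments are finite, because $\xi_1$ is bounded and $\mathbb E\|\eta_1\|^4\le3(\sum_pw_p)^2$. By (1),
$$N(\xi)^2=1+M_n,\qquad N(\eta)^2=1+\max_{k\in K_n}V(k/n).$$

The sum $\sum_pw_p\sup_t\mathbf B_p^2(t)$ has finite expectation, so $V$ is almost surely continuous on $(0,1)$ by the Weierstrass test. The grid $K_n/n$ has mesh $1/n$ and its endpoints tend to $u$ and $v$. Hence $N(\eta)\to\sqrt{1+M}$ almost surely.

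Since $k/n$ stays away from $0$ and $1$, Lemma 2 applies with $c=O(n^{-1/2})$. For $\beta=n^{1/6}$ its bound is $O(n^{-1/6}\log n)$. Thus $\mathbb Ef(\sqrt{1+M_n})\to\mathbb Ef(\sqrt{1+M})$ for every $f$ as in the lemma. These functions determine convergence in distribution, so
$$M_n\xrightarrow{\ \mathcal D\ }M,\qquad\text{and in particular}\qquad\max_{k\in K_n}\|D_k\|^2\le(\|\Sigma\|+\gamma)M_n=O_P(1). \tag{4}$$

*Step 2: estimated covariance.* We measure operators by $|A|_*:=\|A\|_{\rm HS}+|\operatorname{Tr}A|$, so that $|y\otimes y|_*=2\|y\|^2$. Let $\bar Y:=n^{-1}\sum_iY_i$. Splitting the total covariance into its within-segment and between-segment parts gives
$$\hat\Sigma_k^W-\Sigma=\frac1n\sum_{i=1}^n(Y_i\otimes Y_i-\Sigma)-\bar Y\otimes\bar Y-\frac1nD_k\otimes D_k .$$
An average of $n$ i.i.d. centered bounded elements of a Hilbert space has mean squared norm $O(1/n)$. We apply this to the vectors $Y_i$, to the Hilbert–Schmidt operators $Y_i\otimes Y_i-\Sigma$, and to their traces. It shows that the first two terms on the right are $o_P(1)$ in $|\cdot|_*$. Only the third depends on $k$, and (4) controls it. Therefore
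$$\max_{k\in K_n}|\hat\Sigma_k^W-\Sigma|_*=o_P(1). \tag{5}$$

For any nonnegative trace-class $A$ we have $\|R(A)\|\le1/\gamma$ and
$$R(A)-R(\Sigma)=R(A)(\Sigma-A)R(\Sigma),\qquad\gamma\,d_1(A)=\operatorname{Tr}A-\langle A,J(A)\rangle_{\rm HS},$$
the second identity being the trace of $\gamma J(A)=A-AJ(A)$. Let $|A-\Sigma|_*\to0$. By the first identity, $R(A)-R(\Sigma)$ and hence $J(A)-J(\Sigma)$ tend to zero in Hilbert–Schmidt norm, so $d_2(A)\to d_2(\Sigma)$. By the second, $d_1(A)\to d_1(\Sigma)$.

It now follows from (4) and (5) that, uniformly in $k\in K_n$,
$$\mathsf{KFDR}_k=\langle D_k,R(\Sigma)D_k\rangle+o_P(1),\qquad d_j(\hat\Sigma_k^W)=d_j(\Sigma)+o_P(1),\quad j=1,2.$$
Since $d_2(\Sigma)>0$ and $0\le\langle D_k,R(\Sigma)D_k\rangle\le M_n=O_P(1)$, Slutsky's lemma gives
$$T_{n;\gamma}=\frac{M_n-d_1(\Sigma)}{\sqrt2\,d_2(\Sigma)}+o_P(1)\xrightarrow{\ \mathcal D\ }\frac{M-d_1(\Sigma)}{\sqrt2\,d_2(\Sigma)}=\sup_{u<t<v}Q_\gamma(t).\qquad∎$$

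This completes the proof of the main theorem. For $0<\alpha<1$, let $t_{1-\alpha}$ be the $(1-\alpha)$-quantile of the limit. We recover Corollary 2 of [1].

**Corollary 3** *Under the assumptions of Proposition 1, $\mathbb P(T_{n;\gamma}\ge t_{1-\alpha})\to\alpha$.*

**Proof.** It suffices to show that $M$ has no atom. Write $\mathbf B_1(t)=2\min(t,1-t)\,\zeta+\tilde{\mathbf B}(t)$ with $\zeta:=\mathbf B_1(1/2)$. The variable $\zeta$ and the process $\tilde{\mathbf B}$ are jointly Gaussian and uncorrelated, hence independent. Fix $\tilde{\mathbf B}$ and the other bridges. Each $V(t)$ is then a strictly convex function of $\zeta$, and so is $M=\max_{[u,v]}V$, because the maximum is attained. Thus $M$ takes any given value for at most two values of $\zeta$, and $\zeta$ has a density. ∎

**Remark** Proposition 3 of [1] is a separate statement about vanishing regularization. Under (A1), (B1), (B2) and $\gamma_n+(d_1/d_2)\gamma_n^{-1}n^{-1/2}\to0$, it asserts that $T_{n;\gamma_n}$ converges in distribution to $S:=\sup_{u<t<v}\mathbf B(t)/\sqrt{t(1-t)}$. We do not prove it, because as printed it contradicts Proposition 1.

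To see this, let $\gamma_n\to0$ so slowly that the rate condition holds and the Lévy distance between the laws of $T_{n;\gamma_n}$ and $\sup Q_{\gamma_n}$ tends to zero. Such a sequence exists by Proposition 1 and a diagonal choice. The assertion would then give $\sup Q_{\gamma_n}\to S$ in distribution.

Let $U$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$. Put $\theta(t):=\frac12\log\frac t{1-t}$ and $L:=\theta(v)-\theta(u)$. The standardized bridge has the law of $U(\theta(\cdot))$, so $S$ has the law of $\max_{[0,L]}U$. However, $Q_\gamma$ has covariance $e^{-2|\theta(t)-\theta(t')|}$ for every $\gamma$. By (B2), $\sum_pw_p^3/d_2^3\le1/d_2\to0$ as $\gamma\to0$. Lyapunov's central limit theorem therefore shows that the finite-dimensional laws of $Q_{\gamma_n}$ converge to those of $U(2\theta(\cdot))$.

Consequently $\max_{[0,L]}U$ would stochastically dominate $\max_{[0,2L]}U$, and the two would be almost surely equal. They are not, since $U(2L)$ is a nondegenerate Gaussian variable given the path on $[0,L]$. The squared definition of $d_2$ does not help. With it, $Q_{\gamma_n}(t)\to0$ in probability, so any limit of the supremum is nonnegative, whereas $\mathbb P(S<0)>0$.

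## 5 Consistency in power

Under the alternative it is enough to look at one candidate change-point, which need not be the true one. The next result contains Proposition 4 of [1].

**Proposition 4** *Assume (A1), (A2) and $\mathbf H_A$, with $k^\star/n\to\tau^\star\in(0,1)$ and $\gamma>0$ fixed. Suppose that for large $n$ the sets $K_n/n$ are nonempty and lie in a fixed compact subset of $(0,1)$. Then $\mathbb P(T_{n;\gamma}>x)\to1$ for every real $x$, and in particular for $x=t_{1-\alpha}$.*

**Proof.** Let $\Delta$ be the mean element of $\mathbb P^{(\ell)}$ minus that of $\mathbb P^{(r)}$, and let $\nu$ be the average of the two laws. If $\Delta$ were zero, the bounded density $d(\mathbb P^{(\ell)}-\mathbb P^{(r)})/d\nu$ would be orthogonal to $\mathcal H$ in $L^2(\nu)$, and would vanish by (A2). So $\Delta\ne0$.

Choose any $k=k_n\in K_n$. Since $\sum_ic_{ki}^2=1$, a direct computation gives
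$$\mathbb ED_k=\sqrt{\frac{k(n-k)}n}\,\min\Big(\frac{k^\star}k,\frac{n-k^\star}{n-k}\Big)\Delta,\qquad\mathbb E\|D_k-\mathbb ED_k\|^2\le\kappa .$$
Thus $\|D_k\|\to\infty$ in probability. Moreover $\operatorname{Tr}\hat\Sigma_k^W\le\kappa$. It follows that $\mathsf{KFDR}_k\ge\|D_k\|^2/(\kappa+\gamma)$, while $d_2(\hat\Sigma_k^W)\le d_1(\hat\Sigma_k^W)\le\kappa/\gamma$. Hence $T_{n;\gamma}\to\infty$ in probability. ∎

## 6 Extensions and related works

**Extensions** The proof of Proposition 1 uses (A1) only to ensure that $\mathbb E\|Y_1\|^4<\infty$. It therefore covers unbounded kernels with $\mathbb E\,\mathsf k(X_1,X_1)^2<\infty$. Taking $\xi_i=Y_i$ and $w_p=\lambda_p$ in Step 1 gives the null limit of $\max_k\|D_k\|^2$, the scan based on the maximum mean discrepancy.

**Related works** The statistic and the statements reproved here are due to [1], and the case of a single prescribed split is treated in [2]. The closest fully proved result that we know is Theorem 3.1 of Zhao and Feng [6]. They obtain a limit of the same form for dependent functional data, with a different covariance estimator, through a functional invariance principle and trace-class perturbation theory. Our argument for the continuity of $V$ is that of their Lemma A.11. Their route yields convergence of the whole scan process, which Proposition 1 does not assert and which we bypass.

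The method of Lemma 2 is not new. The replacement argument is Lindeberg's [7], and its use in infinite dimension is classical [9]. Its combination with the log-sum-exp smoothing is taken from Chatterjee [8, Theorems 1.3–1.4], who treats real-valued variables. The same smoothing is central in [10]. Quantitative Gaussian approximations for maxima of $L^2$ norms and of Euclidean moving sums appear in [11] and [12]. These bound the distance between distribution functions, and so involve anti-concentration inequalities, which convergence in distribution does not require. The variance decomposition, the resolvent identity and the conditioning device in Corollary 3 are standard.

Our contribution is to assemble these tools into a complete proof that is simpler in two respects. First, Lemma 2, proved in full by one-variable calculus, replaces finite-dimensional convergence, tightness and spectral truncation together. Second, the limit (4) itself supplies the uniformity in $k$ for the estimated covariance. The remaining perturbation analysis reduces to second moments and two algebraic identities, with no trace-norm estimate and no need for (B1).

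## 7 Conclusion

The limiting null distribution of the kernel change-point statistic follows from a third-order Taylor expansion and a rank-one decomposition of the covariance, under weaker assumptions than those of [1]. For vanishing regularization, the Remark in Section 4 points to $\max_{[0,2L]}U$ as the correct limit. We have not proved that convergence.
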